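# Geometric Search on Gaussian Process Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

By the majorizing measure theorem, the canonical pseudo-metric of a Gaussian process determines its expected maximum up to a constant factor. Optimistic optimization uses the same metric to search for the maximum, but its guarantees require exponentially many evaluations in the dimension. We prove an algorithmic majorizing measure theorem for product spaces. If the canonical metric is within a constant factor of a product metric, then a tree descent finds, in expectation, a constant fraction of the maximum with polynomially many evaluations. It uses neither the kernel nor a posterior, and the process need not be stationary, additive or smooth. On boxes and ellipsoids we determine the Bayes-optimal value at every budget up to constants, and a posterior-free descent attains it. There, $N$ adaptive evaluations are worth as much as $2^N$ non-adaptive ones, which is the largest gap any Gaussian process allows.

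## 1 Introduction

Bayesian optimization (BO) chooses evaluations from a Gaussian process (GP) posterior. Grosse, Zhang and Hennig (2022) asked how much of its performance survives if the posterior is discarded and only the geometry induced by the kernel is kept. Their method, GP-OO, is very cheap to run. Its average regret bound, however, decays like $N^{-\alpha/m}$ in dimension $m$, and so is uninformative until the budget $N$ is exponential in $m$.

Geometry alone does determine the size of the maximum. Two GPs with comparable canonical metrics have comparable expected maxima, in every dimension. We ask whether geometry also suffices to *find* a value of that size.

The classical proofs give no such algorithm. They exhibit large values on a subset that resembles an ultrametric tree, and on such sets even a Bayes-optimal policy may do no better than a fixed design (Proposition 4). Moreover, knowing distances up to a constant factor says little about correlations. The region that a search selects may be exactly where the process behaves atypically.

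We show that the answer is nevertheless yes on product spaces and, up to a logarithm, on all convex bodies. The algorithms compare cell averages in place of upper bounds, and they limit how much information their own path carries about the objective (Section 3). Section 5 states the guarantees and their limits, and Section 6 applies them to common kernels. All proofs are in the Supplement.

## 2 Background

### 2.1 Bayesian Optimization (BO)

Let $f$ be a centered GP on a finite set $\mathcal X$, or a continuous centered GP on a compact set $\mathcal X$. A policy makes at most $N$ adaptive evaluations and then recommends a point $\hat x$. Evaluations are noiseless unless stated otherwise. Define

$$
V_N=\sup_{\text{policies}}\mathbb E f(\hat x),\qquad
W_M=\sup_{|S|\le M}\mathbb E\max_{x\in S}f(x),\qquad
W=\mathbb E\max_{x\in\mathcal X}f(x).
$$

Thus $V_N$ is the Bayes-optimal value with a known kernel and unlimited computation. The quantity $W_M$ is the best value observed on an optimal fixed design of $M$ points. The expected simple regret of a policy is $W-\mathbb Ef(\hat x)$. The letters $c,C$ denote positive universal constants.

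### 2.2 Optimistic Optimization (OO)

OO (Munos, 2011) explores a tree of nested cells. It scores each cell by one function value plus a bound on the variation inside the cell, and expands the cell with the best score. GP-OO derives this bound from the canonical pseudo-metric

$$d(x,y)=\big(\mathbb E(f(x)-f(y))^2\big)^{1/2}.$$

In dimension $m$, halving the diameter of all cells multiplies their number by $2^m$. A polynomial-time method has to commit to a cell long before upper bounds can exclude its competitors.

## 3 Connection between Geometry and Efficient Search

### 3.1 Canonical pseudo-metric

Our algorithms are given a reference metric $\rho$ and a *distortion* $\lambda\ge1$ such that

$$\rho(x,y)\le d(x,y)\le\lambda\rho(x,y)\qquad\text{for all }x,y. \tag{1}$$

They receive no other information about the kernel.

### 3.2 The average of a cell

The average of $f$ over a cell is the mean of its averages over the children. Moving to the best child therefore never loses value. Averages can be estimated from random points of the cell, with an accuracy that does not depend on the number of points it contains.

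The work lies in showing that the children differ enough along the selected path. We control the selection effect through the mutual information between $f$ and the path. For this reason both algorithms below are only mildly greedy.

### 3.3 Choosing the partitioning

On a product space the search runs in stages. Each stage works on a finite product $A=A_1\times\dots\times A_m$ and has three small parameters $\eta,\theta,p$. *Perturbing* a point means redrawing each coordinate uniformly from $A_i$, independently with probability $\eta$. Let $\bar f(x)$ be the average of $f$ over perturbations of $x$.

> **Algorithm 1 (one stage on a product).**
> 1. Draw $x$ uniformly from $A$. Put each index into a set $U$ independently with probability $\theta$. Start from the cell $\mathcal C_0=\{y\in A: y_i=x_i\text{ for }i\notin U\}$.
> 2. For $t=1,\dots,pm$, draw an index $i$ uniformly. If coordinate $i$ is free in $\mathcal C_{t-1}$, split the cell by its value, and let $\mathcal C_t$ be the child with the largest estimated average of $\bar f$. Otherwise set $\mathcal C_t=\mathcal C_{t-1}$.
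> 3. Return a perturbed uniform point of the last cell.

Each estimate averages $R$ evaluations at perturbed uniform points of the child. The sets $A_i$ of successive stages come from trees built separately on each factor (Section A.3).

### 3.4 Descent on convex domains

On convex domains we represent points as $\pi(z)$, where $z\in\mathbb R^n$ is a Gaussian seed. Its coordinates are divided into blocks of sizes $n_1,\dots,n_J$, with temperatures $\tau_1,\dots,\tau_J$.

> **Algorithm 2 (Gaussian descent).** Set $z=0$. For $j=1,\dots,J$ and $t=1,\dots,n_j$:
> 1. Draw independent increments $\zeta^+,\zeta^-\sim\mathcal N(0,I/n_j)$ supported on block $j$.
> 2. Draw completions $u_1,\dots,u_R$ with independent centered Gaussian coordinates. The variance is $0$ in earlier blocks, $1-t/n_j$ in block $j$, and $1$ in later blocks.
> 3. Compute $\hat D=\frac1{2R}\sum_{r}\big[f(\pi(z+\zeta^++u_r))-f(\pi(z+\zeta^-+u_r))\big]$ and $b=\tanh(\hat D/\tau_j)$.
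> 4. Add $\zeta^\pm$ to $z$ with probability $(1\pm b)/2$.
>
> Return $\hat x=\pi(z)$.

This takes $2Rn$ evaluations. On boxes, each evaluation needs $O(m)$ arithmetic operations, and the memory is $O(m)$.

## 4 Related Work

**Work with the canonical pseudo-metric.** Contal and Vayatis (2016) and Shekhar and Javidi (2018) use chaining to construct confidence bounds. Like those of GP-OO, the resulting rates degrade with the metric dimension. Grill, Valko and Munos (2018) obtain polylogarithmic complexity for one-dimensional Brownian motion. Borst et al. (2020) compute chaining and packing trees in time polynomial in $|\mathcal X|$, which here is exponential in $m$.

**Work without the canonical pseudo-metric.** The closest result is due to Wüthrich, Schölkopf and Krause (2021). For an arbitrary prior on a finite set, their policies attain a fraction of order $\sqrt{\log N/\log|\mathcal X|}$ of the maximum. A constant fraction then costs exponentially many evaluations in $m$. They leave open the possibility of polynomial scaling for particular covariances, and Theorem 1 establishes it under a purely metric condition. Additive models (Kandasamy, Schneider and Póczos, 2015) avoid exponential cost by assuming an exact decomposition of $f$.

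Sharp high-dimensional results are known for highly symmetric covariances. These include mean-field spin glasses (Subag, 2021; El Alaoui, Montanari and Sellke, 2021; Huang and Sellke, 2021) and isotropic fields (Benning and Döring, 2026). We obtain constant factors only, but assume no symmetry.

**Sources of the techniques.** Descending by averages is the method of conditional expectations, implemented with Monte Carlo rollouts. Random restriction followed by greedy choices appears in Barak et al. (2015). Algorithm 2 discretizes a linearized Föllmer drift (see Lehec, 2013). Lemma 2 uses the Markov type argument of Ball (1992). The coupling functional in Lemma 1 is Fernique's; Liu (2025) and Zadik (2026) use related information-theoretic arguments for majorizing measures. The projections in Theorem 3 follow Chatterjee (2014) and resemble the width decompositions of Pathak and Zhivotovskiy (2026).

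## 5 Regret and Value

The main result concerns products of arbitrary finite metric spaces. The factors may be categorical, ordinal or tree-structured, and may have very different scales.

**Theorem 1 (products).**

*(a) Let $\mathcal X=\prod_{i=1}^m\mathcal X_i$, where each $(\mathcal X_i,\rho_i)$ is a metric space with at most $q$ points. Suppose (1) holds with $\rho^2=\sum_i\rho_i^2$. Then Algorithm 1, run in stages, uses at most $(2\lambda)^Cm^3q^5$ evaluations and satisfies*

$$\mathbb Ef(\hat x)\ge(2\lambda)^{-C}\,\mathbb E\max_{\mathcal X}f .$$

*(b) Let $\mathcal X=[0,1]^m$, and suppose (1) holds with $\rho(x,y)=|x-y|^\alpha$ for some $0<\alpha\le1$. Then one stage with $C(\alpha,\lambda)m^3$ evaluations gives $\mathbb Ef(\hat x)\ge c(\alpha,\lambda)W$.*

*Both statements allow independent centered observation noise of variance at most $\operatorname{diam}(\mathcal X,\rho)^2$.*

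Part (b) covers the metrics of Proposition 2 of Grosse et al., with equality relaxed to (1).

The idea of the proof is as follows. On a small random block of coordinates, $\bar f$ is almost additive. Suppose its additive part offered little gain. We could then repeatedly resample such blocks, and travel far, while hardly changing the process. This contradicts the lower bound in (1). A transport inequality shows that the gain survives the algorithm's own choices.

For Euclidean metrics we can determine the right number of evaluations. Let $a_1\ge\dots\ge a_m>0$, and put $a_i=0$ for $i>m$. For a box with side lengths $a_i$ and an ellipsoid with semi-axes $a_i$, define respectively

$$
\Gamma_N=\sum_{i\le N}a_i+\Big(N\sum_{i>N}a_i^2\Big)^{1/2},
\qquad
\Gamma_N=\Big(\sum_{i\le N}a_i^2\Big)^{1/2}.
$$

**Theorem 2 (every budget).** *Let $\mathcal X$ be a box or a solid ellipsoid, and suppose (1) holds with the Euclidean metric. For every $N\ge2$, a policy that depends only on $\mathcal X,\lambda,N$ satisfies*

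$$c\lambda^{-2}\,\Gamma_N\le\mathbb Ef(\hat x)\le V_N\le2\lambda\,\Gamma_N .$$

*Also $W_{2^N}\le C\lambda\Gamma_N$. If $N\ge C\lambda^2m$, then $\mathbb Ef(\hat x)\ge c\lambda^{-2}W$. The policy is Algorithm 2, or a comparison of two points when $N$ is of order at most $\lambda^2$.*

Thus knowing the kernel, maintaining the posterior and planning optimally together improve the value by at most a factor $C\lambda^3$. This holds in every dimension and at every budget.

**Theorem 3 (convex bodies).** *Let $\mathcal X\subset\mathbb R^m$ be compact and convex, and suppose (1) holds with the Euclidean metric. A policy that depends only on $\mathcal X,\lambda$ uses $C\lambda^2m^2$ evaluations and satisfies*

$$\mathbb Ef(\hat x)\ge\frac{c\,W}{\lambda^2\log(2m)}.$$

The next two statements show what cannot be improved.

**Proposition 4.** *For every GP and $N\ge2$, we have $W_N\le V_N\le CW_{2^N}$. On every finite ultrametric space there is a GP satisfying (1) with $\lambda=2$ for which $V_N\le CW_N$ for all $N\ge2$.*

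Ultrametric geometry therefore guarantees no benefit from adaptivity. Boxes and ellipsoids guarantee the largest benefit possible.

**Proposition 5.** *For every $\lambda\ge2$ there is a GP on $[0,1]^m$, satisfying (1) with the Euclidean metric, such that $V_N\le CW/\lambda$ whenever $2\le N\le e^{m/\lambda^2}$.*

So a polynomial loss in $\lambda$ is unavoidable, even when the kernel is known.

## 6 Examples

**Stationary kernels.** Consider the squared exponential kernel with one length-scale per coordinate. If the domain has diameter $D$ in length-scale units, then a multiple of the Euclidean metric in these units satisfies (1) with $\lambda\le\sqrt{1+D^2/2}$. On the unit cube, length-scales of order $\sqrt m$ therefore give bounded distortion. At this scaling, Matérn kernels fall under Theorem 2 if $\nu>1$, and under Theorem 1(b) if $\nu<1$.

**Polynomial and categorical kernels.** The kernel $(1+\langle x,y\rangle)^k$ on the unit ball has a distortion that depends only on $k$. The kernel $\exp(-\mathrm{Hamming}(x,y)/m)$ satisfies the hypothesis of Theorem 1(a) with $\lambda<1.3$.

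**Misspecification.** A bi-Lipschitz input warping changes $\lambda$ by a bounded factor. So does adding an independent GP whose canonical metric is at most $C\rho$. The algorithms need not know the warping or the added process.

## 7 Conclusion

On product spaces, coarse knowledge of the canonical metric suffices to find a constant fraction of the maximum with polynomially many evaluations. On boxes and ellipsoids it suffices to match the Bayes-optimal value, up to constants, at every budget.

The guarantees concern expected value, and Proposition 5 rules out vanishing relative regret under these assumptions. We have not optimized the constants or run experiments. The best exponent of $\lambda$ remains open, as does the necessity of the logarithm in Theorem 3.

## References

- Ball (1992). Markov chains, Riesz transforms and Lipschitz maps.
- Barak et al. (2015). Beating the random assignment on constraint satisfaction problems of bounded degree.
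- Benning and Döring (2026). Gradient span algorithms make predictable progress in high dimension.
- Borst, Dadush, Olver and Sinha (2020). Majorizing measures for the optimizer.
- Chatterjee (2014). A new perspective on least squares under convex constraint.
- Contal and Vayatis (2016). Stochastic process bandits: upper confidence bounds algorithms via generic chaining.
- El Alaoui, Montanari and Sellke (2021). Optimization of mean-field spin glasses.
- Grill, Valko and Munos (2018). Optimistic optimization of a Brownian.
- Grosse, Zhang and Hennig (2022). Optimistic optimization of Gaussian process samples.
- Guo, Shamai and Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels.
- Huang and Sellke (2021). Tight Lipschitz hardness for optimizing mean field spin glasses.
- Kandasamy, Schneider and Póczos (2015). High dimensional Bayesian optimisation and bandits via additive models.
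- Lehec (2013). Representation formula for the entropy and functional inequalities.
- Liu (2025). Simple and sharp generalization bounds via lifting.
- Munos (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness.
- Pathak and Zhivotovskiy (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes.
- Shekhar and Javidi (2018). Gaussian process bandits with adaptive discretization.
- Subag (2021). Following the ground states of full-RSB spherical spin glasses.
- Talagrand (1996). Transportation cost for Gaussian and other product measures.
- Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition.
- Wüthrich, Schölkopf and Krause (2021). Regret bounds for Gaussian-process optimization in large domains.
- Zadik (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.

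## Supplement: Theoretical Analysis

### A.1 Background

Write $f(x)=\langle g,\Phi(x)\rangle$, where $g$ is a sequence of independent standard Gaussians and $\Phi:\mathcal X\to\ell_2$. Then $d(x,y)=|\Phi(x)-\Phi(y)|$. We write $\|\cdot\|$ for $L^2$ norms and $I(\cdot\,;\cdot)$ for mutual information. We rely on five known results.

1. **Comparison.** If $d_f\le d_{f'}$, then $\mathbb E\max f\le\mathbb E\max f'$ (Sudakov–Fernique). If $M$ points are $r$-separated for $d$, their expected maximum is at least $cr\sqrt{\log M}$ (Sudakov).

2. **Transport** (Talagrand, 1996, applied conditionally). If $I(g;\mathcal H)\le I$, there is a standard Gaussian sequence $g'$, independent of $\mathcal H$, with $\mathbb E|g-g'|^2\le2I$. In particular $|\mathbb E\langle g,v\rangle|\le\sqrt{2I}\,\|v\|$ for every $\mathcal H$-measurable $v$.

3. **Poincaré inequality.** For a standard Gaussian vector $Z$, $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$.

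4. **I-MMSE** (Guo, Shamai and Verdú, 2005). Let $Y$ be finitely supported and independent of $Z$, and put $\operatorname{mmse}(s)=\mathbb E|Y-\mathbb E[Y\mid sY+Z]|^2$. Then $I(Y;\beta Y+Z)=\int_0^\beta s\operatorname{mmse}(s)\,ds$.

5. **Majorizing measures** (Talagrand, 2021, Chapter 2 and Section 3.1). Talagrand's functional $\gamma_2$ is monotone and homogeneous in the metric, and $W\le C\gamma_2(\mathcal X,d)$. Every finite metric space $(T,\rho)$ carries a rooted tree of nested nonempty subsets, with singleton leaves, with the following properties.
   - Each internal node $v$ has $\deg v\ge2$ children and a scale $s_v$, with $\operatorname{diam}v\le Cs_v$.
   - Distinct children of $v$ are at distance at least $s_v$, and internal children have scale at most $s_v/2$.
   - Along every branch, $\sum_v s_v\sqrt{\log\deg v}\ge c\gamma_2(T,\rho)$.

### A.2 The gain of one stage

Give the factors of $A=\prod_i A_i$ weights $r_i\ge0$, and put

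$$h(x,y)=\sum_ir_i^2\mathbf 1\{x_i\ne y_i\},\qquad S=\sum_ir_i^2.$$

Assume that for some $\beta>0$, $\Lambda\ge1$ and $\alpha\in(0,1]$,

$$\beta^2r_i^2\le\log|A_i|\le4\beta^2r_i^2,\qquad h\le d^2\le\Lambda^2S^{1-\alpha}h^\alpha\quad\text{on }A. \tag{2}$$

Choose $\eta,\theta,p$, in this order, as the largest reciprocals of integers with

$$2\Lambda\eta^{\alpha/2}\le0.1,\qquad 2\Lambda\sqrt\theta/\eta\le0.1,\qquad 6\Lambda p^{\alpha/2}\le\theta/100. \tag{3}$$

Adding singleton factors makes $pm$ an integer. Let $\bar\Phi$ be the feature map of $\bar f$. Using the same perturbation at two points shows that $\bar\Phi$ satisfies the upper bound on $d^2$ in (2).

The *additive part* of a function $F$ on a product cell is

$$a\mapsto\sum_i\big(\mathbb E[F\mid a_i]-\mathbb EF\big),$$

with expectations under the uniform measure. Taking the additive part is an orthogonal projection in $L^2$. Let $Y_0$ be the additive part of $\bar\Phi$ on $\mathcal C_0$.

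For an $\ell_2$-valued function $Y$ on a cell, let $\mathcal F(Y)$ be the maximum of $\mathbb E\langle g',Y(a)\rangle$ over all couplings of a standard Gaussian $g'$ with a uniform point $a$.

**Lemma 1.** *Let $a$ be uniform and $\omega=\beta Y(a)+Z$, where $Z$ is an independent standard Gaussian in the span of the values of $Y$. Let $a'$ be a conditionally independent copy of $a$ given $\omega$. Then*

$$\mathbb E|Y(a)-Y(a')|^2\le2\mathcal F(Y)/\beta,\qquad I(a;a')\le\beta\mathcal F(Y).$$

**Proof of Lemma 1.** Make the same construction with any $s>0$ in place of $\beta$. The pairs $(\omega,a)$ and $(\omega,a')$ have the same law, so

$$
\mathbb E\langle Z,Y(a')\rangle
=\mathbb E\langle\omega,Y(a)\rangle-s\,\mathbb E\langle Y(a),Y(a')\rangle
=s\operatorname{mmse}(s).
$$

Since $(Z,a')$ is an admissible coupling, $s\operatorname{mmse}(s)\le\mathcal F(Y)$. The first claim follows because its left side equals $2\operatorname{mmse}(\beta)$. The second follows from Fact 4 and data processing. ∎

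**Lemma 2.** *The average $\mathcal F$ of $\mathcal F(Y_0)$ over the random cell $\mathcal C_0$ is at least $\theta\beta S/50$.*

**Proof of Lemma 2.** Assume $S>0$ and write $\mathcal F=\kappa\theta\beta S$. Define a Markov chain on $A$ as follows. From $x$, draw $U$, form the cell $\mathcal C_0$ through $x$, and resample $x$ within it as in Lemma 1, with $Y=Y_0$. This chain is reversible for the uniform measure. Run it from a uniform $x^0$ for $T=1/\theta$ steps.

*The chain travels far.* Condition on the $T$ sets $U$, and call an index *touched* if it lies in one of them. Compare with the reference chain that resamples each block uniformly. By the chain rule and Lemma 1, the relative entropy of our trajectory with respect to the reference trajectory averages to at most $T\beta\mathcal F=\kappa\beta^2S$.

Under the reference chain, the events $\{x_i^T=x_i^0\}$ for touched $i$ are independent, with probabilities $1/|A_i|$. For integers $k\ge2$ and $0\le u\le\log k$, convexity gives

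$$\log\Big(1+\frac{e^u-1}{k}\Big)\le u\,\frac{\log(2-1/k)}{\log k}\le0.6\,u.$$

Apply the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ to

$$F=\sum_{i\text{ touched}}\beta^2r_i^2\mathbf 1\{x_i^T=x_i^0\}.$$

Each index is touched with probability at least $1-1/e$. Hence

$$\mathbb Eh(x^0,x^T)\ge\big(0.4(1-1/e)-\kappa\big)S\ge(1/4-\kappa)S. \tag{4}$$

*The features move slowly.* Let $\Phi=\sum_E\Phi_E$ be the orthogonal Hoeffding decomposition over sets $E$ of coordinates. Then $\bar\Phi=\sum_E(1-\eta)^{|E|}\Phi_E$. The terms with $E\cap U=\emptyset$ are constant on $\mathcal C_0$, and those with $|E\cap U|=1$ sum to $Y_0$. Averaged over $U$, the remaining terms have squared norm at most

$$\sum_E\theta^2|E|^2(1-\eta)^{2|E|}\|\Phi_E\|^2\le\theta^2\Lambda^2S/\eta^2 .$$

Lemma 1 now gives

$$\|\bar\Phi(x^1)-\bar\Phi(x^0)\|\le\sqrt{2\kappa\theta S}+2\theta\Lambda\sqrt S/\eta.$$

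Every eigenvalue $\mu\in[-1,1]$ of the chain satisfies $1-\mu^T\le T(1-\mu)$. By the spectral decomposition, the $T$-step displacement of $\bar\Phi$ in $L^2$ is at most $\sqrt T$ times the one-step displacement. Also $\|\Phi-\bar\Phi\|\le\Lambda\eta^{\alpha/2}\sqrt S$, by (2) and Jensen's inequality. With (3), we obtain

$$\|\Phi(x^T)-\Phi(x^0)\|\le(\sqrt{2\kappa}+0.2)\sqrt S.$$

If $\kappa<1/50$, then $\mathbb Eh(x^0,x^T)\le0.16\,S$ by (2), which contradicts (4). ∎

The *history* of Algorithm 1 consists of its random draws and selected children. It excludes function values and the sample points used for estimation. Selecting a child along coordinate $i$ adds at most $\log|A_i|$ to the information about $g$, in expectation. The other draws add none.

**Lemma 3.** *Suppose an earlier history $\mathcal H$, with $I(g;\mathcal H)\le I_0$, determines a point $x^{\rm in}\in A$ and sets and weights satisfying (2), where $\beta,\Lambda,\alpha$ are deterministic. Put $\bar S=\mathbb ES$ and $c_1=p\theta/100$. Then the stage adds at most $4p\beta^2\bar S$ to the information, and its output satisfies*

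$$\mathbb E\big[f(x^{\rm out})-f(x^{\rm in})\big]\ge c_1\beta\bar S-3\Lambda\sqrt{I_0\bar S}-\mathrm{err}.$$

*Here $\mathrm{err}$ is twice the expected sum, over splits, of the largest absolute estimation error.*

**Proof of Lemma 3.** Each index is drawn in step 2 with probability at most $p$. Together with (2), this gives the information bound.

Passing from $f(x^{\rm in})$ to the average of $\bar f$ on $\mathcal C_0$ changes the expected value by $\mathbb E\langle g,\operatorname{avg}_A\Phi-\Phi(x^{\rm in})\rangle$. By Fact 2, this is at least $-\Lambda\sqrt{2I_0\bar S}$.

Fix $t<pm$. For $a\in\mathcal C_0$, let $a^{(t)}\in\mathcal C_t$ be obtained by overwriting the coordinates already fixed. Let $Y_t$ be the additive part of $a\mapsto\bar\Phi(a^{(t)})$. The next index is uniform. Apart from estimation error, the next step therefore increases the expected cell average by

$$\frac1m\,\mathbb E\max_{a\in\mathcal C_0}\langle g,Y_t(a)\rangle. \tag{5}$$

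Orthogonal projections contract $L^2$. Hence (2) and Jensen's inequality give

$$\mathbb E\|Y_t\|^2\le\Lambda^2\bar S,\qquad \mathbb E\|Y_t-Y_0\|^2\le\Lambda^2p^\alpha\bar S.$$

By Fact 2, choose $g'$ independent of the current history $\mathcal H_t$ with $\mathbb E|g-g'|^2\le2I_0+8p\beta^2\bar S$. Given $\mathcal H_t$, couple $g'$ to a uniform $a\in\mathcal C_0$ so as to attain $\mathcal F(Y_0)$. Then

$$I(g';(a,\mathcal H_t))\le\mathbb E\log|A|\le4\beta^2\bar S.$$

Decompose

$$\langle g,Y_t(a)\rangle=\langle g',Y_0(a)\rangle+\langle g',(Y_t-Y_0)(a)\rangle+\langle g-g',Y_t(a)\rangle.$$

Bound the three expectations by Lemma 2, Fact 2 and Cauchy–Schwarz, respectively. This yields

$$\mathbb E\langle g,Y_t(a)\rangle\ge\Big(\frac\theta{50}-6\Lambda p^{\alpha/2}\Big)\beta\bar S-\Lambda\sqrt{2I_0\bar S}.$$

By (3), the bracket is at least $\theta/100$. Sum (5) over the $pm$ steps and add the initial change. The expected output value equals the expected average of $\bar f$ on the last cell, so the claim follows. ∎

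### A.3 Combining the stages

**Proof of Theorem 1(a).** Take $\alpha=1$ and $\Lambda=C\lambda$, with $C\ge1$ from Fact 5. Let $L\ge2$ be the least power of two with $3\Lambda\sqrt{8/L}\le c_1/2$. By (3), both $L$ and $1/c_1$ are at most $(2\lambda)^C$.

*Gains add up.* Consider stages satisfying (2) with $\beta_j=\beta_0L^j$, run in increasing order from a deterministic point. The information before stage $j$ is at most $I_j=4\sum_{l<j}\beta_l^2\bar S_l$. With $G=\sum_j\beta_j\bar S_j$, we have $\sum_jI_j/\beta_j\le8G/L$. Cauchy–Schwarz then gives $\sum_j\sqrt{I_j\bar S_j}\le G\sqrt{8/L}$. By Lemma 3,

$$\mathbb Ef(\hat x)\ge c_1G/2-\mathrm{err}, \tag{6}$$

where $\mathrm{err}$ now includes all stages.

Put $\Delta_i=\operatorname{diam}\mathcal X_i$, $\Delta=\sum_i\Delta_i$ and $\gamma=\sum_i\gamma_2(\mathcal X_i,\rho_i)$. We construct two schedules. In both, a factor that does not take part in a stage has weight zero, and its set $A_i$ contains only its current point.

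*First schedule.* For each nontrivial factor, choose two points at distance $r_i=\Delta_i$. Choose also a power of two $\beta$ with $\beta^2\Delta_i^2\le\log2\le4\beta^2\Delta_i^2$. Group the factors by the residue of $\log_2\beta$ modulo $\log_2L$, and keep the group with the largest total diameter. Each retained factor takes part in the stage with its value of $\beta$. Condition (2) holds, and

$$G\ge c\Delta/\log_2L. \tag{7}$$

*Second schedule.* On each factor take the tree of Fact 5. Call an internal node $v$ *large* if $\log\deg v\ge L^2$. For such a node, let $j(v)$ be the largest integer with $L^{j(v)}s_v\le\sqrt{\log\deg v}$. Note that $L^{j(v)}s_v\ge1$.

Working down from the root, *mark* a large node if $j(v)$ exceeds $j(v')$ for every marked ancestor $v'$. Keep $\lceil\exp(L^{2j(v)}s_v^2)\rceil$ children of each marked node, and one child of every other internal node. Represent each remaining node by a point, so that a parent shares its representative with one of its children. Start at the representatives of the roots.

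Let $\beta_j=L^j$. Each factor passes through unmarked nodes without changing its point. When it reaches a marked node $v$, it takes part in stage $j(v)$, with $r_i=s_v$ and with $A_i$ the representatives of the retained children. It then moves to the child that the stage returns. The indices $j(v)$ of marked nodes increase along branches, so this is well defined. Fact 5 and the bound $u\le\log\lceil e^u\rceil\le2u$ for $u\ge1$ give (2).

Now consider the sum $\sum_v s_v\sqrt{\log\deg v}$ along any branch. The nodes that are not large contribute at most $2L\Delta_i$. For a large node $v$, let $v'$ be the last marked node at or above it. Then $j(v)\le j(v')$, so

$$s_v\sqrt{\log\deg v}\le L^{j(v)+1}s_v^2\le L^{j(v')+1}s_v^2.$$

Scales at least halve at each level. Fact 5 therefore gives

$$c\gamma_2(\mathcal X_i,\rho_i)\le2L\Delta_i+2L\sum_{v\text{ marked}}L^{j(v)}s_v^2$$

along every branch. Summing over the branches followed by the algorithm,

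$$G\ge c\gamma/L-\Delta. \tag{8}$$

*Conclusion.* Use the schedule with the larger of the lower bounds (7) and (8). This choice depends only on $\rho$ and $\lambda$, and gives $G\ge c\gamma/L^2$.

Let $f_i$ be independent copies of $f$, each restricted to a line parallel to the $i$-th axis. The canonical metric of $\sum_if_i(x_i)$ is at least $\rho\ge d/\lambda$. Facts 1 and 5 give

$$W\le\lambda\sum_i\mathbb E\max f_i\le C\lambda^2\gamma.$$

It remains to bound the estimation error. There are at most $mq$ nontrivial splits, each with at most $q$ children. Given $f$ and the history, each estimate is unbiased, with variance at most

$$\big((\max f-\min f)^2+\operatorname{diam}(\mathcal X,\rho)^2\big)/R.$$

We have $\mathbb E(\max f-\min f)=2W$ and $\operatorname{diam}(\mathcal X,\rho)\le\sqrt{2\pi}\,W$. Hence $\mathrm{err}\le Cmq\sqrt{q/R}\,W$. Taking $R=\lceil(2\lambda)^Cm^2q^3\rceil$ in (6) proves the claim. ∎

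**Proof of Theorem 1(b).** Run one stage on $A=\{0,1\}^m$, with $r_i^2=m^{\alpha-1}$ and $\beta=\sqrt{\log2}/r_i$. Then (2) holds with $\Lambda=\lambda$, and $\beta S=\sqrt{\log2}\,m^{(1+\alpha)/2}$.

The cube is covered by at most $(1+1/\varepsilon)^m$ Euclidean balls of radius $\varepsilon\sqrt m$. Dudley's entropy bound therefore gives $W\le C(\alpha)\lambda m^{(1+\alpha)/2}$. Apply Lemma 3 with $I_0=0$, and take $R=C(\alpha,\lambda)m^2$ in the error bound above. ∎

### A.4 The gain of Gaussian descent

Put $\Psi=\Phi\circ\pi$. Let $Z,Z'$ have the same fixed values in the blocks before $j$, and independent standard Gaussian coordinates elsewhere. Define $\sigma_j$ as the infimum of $\frac12\mathbb E|\Psi(Z)-\Psi(Z')|$ over those fixed values.

**Lemma 4.** *Suppose that $\Psi$ is $\tau_j$-Lipschitz in block $j$, that $\tau_{j+1}\le\tau_j/2$, and that $R\ge8$. Then Algorithm 2 satisfies*

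$$\mathbb Ef(\hat x)\ge c\sum_j\frac{\sigma_j^2}{\tau_j}-\frac CR\sum_j\tau_jn_j .$$

**Proof of Lemma 4.** Number the steps by $k$. The history now consists of increments, completions and signs. Let $M_k$ be the mean of $\Psi$ over completions after step $k$, and let $M_k^\pm$ be its two candidate values. Put $w_k=(M_k^+-M_k^-)/2$ and $D_k=\langle g,w_k\rangle$.

Given $g$ and the past, the $M_k^\pm$ are independent and identically distributed with mean $M_{k-1}$. Telescoping gives

$$\mathbb Ef(\hat x)=\sum_k\mathbb E\,b_kD_k. \tag{9}$$

With sums over the steps of block $j$, define

$$
B_j=\sum\mathbb Eb_k^2,\quad G_j=\sum\mathbb Eb_k\hat D_k,\quad
Q_j=\sum\mathbb E|w_k|^2,\quad E_j=\sum\mathbb E(\hat D_k-D_k)^2.
$$

Put $G=\sum_jG_j$, $E=\sum_jE_j/\tau_j$ and $T=\sum_j\tau_jn_j$.

A sign with bias $b$ has relative entropy at most $b^2$ with respect to a fair sign. The information about $g$ up to the end of block $j$ is thus at most $I_j=\sum_{i\le j}B_i$. Since $\tanh^2t\le t\tanh t$,

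$$\sum_j\tau_jB_j\le G,\qquad\sum_j\tau_jI_j\le2G. \tag{10}$$

*Increments.* Conditionally on the past, a step in block $j$ satisfies

$$
\mathbb E\,w_k\otimes w_k\preceq\frac{\tau_j^2}{2n_j}\mathrm{Id},\qquad
\mathbb E|w_k|^2\le\frac{\tau_j^2}2,\qquad
\mathbb E|w_k|^4\le\frac52\tau_j^2\,\mathbb E|w_k|^2. \tag{11}
$$

Indeed, $w_k$ is a centered, $\tau_j/\sqrt{2n_j}$-Lipschitz function of a standard Gaussian vector. The first bound is Fact 3 applied to $\langle e,w_k\rangle$ for unit vectors $e$. The second follows from $|w_k|\le\tau_j|\zeta^+-\zeta^-|/2$. The third follows from the second and Fact 3 applied to $|w_k|^2$.

*Estimation error.* The first two bounds in (11) also hold for

$$v=\tfrac12\big[\Psi(z+\zeta^++u)-\Psi(z+\zeta^-+u)\big].$$

Moreover, $\mathbb E(\hat D_k-D_k)^2\le\mathbb E\langle g,v\rangle^2/R$. Before step $k$, choose $g'$ by Fact 2, and make the fresh draws independently of $(g,g')$. Splitting $g=g'+(g-g')$ gives $E_j\le\tau_j^2(n_j+2I_j)/R$. By (10),

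$$E\le(T+4G)/R. \tag{12}$$

*Increments produce gain.* The function $\phi(t)=\sqrt{t\tanh t}$ is 1-Lipschitz, and $\phi(t)^2\ge t^2/(1+t^2)$. For $y=\langle g',w_k\rangle/\tau_j$, (11) gives $\mathbb Ey^4\le7.5\,\mathbb Ey^2$. Cauchy–Schwarz then gives $\mathbb E\phi(y)^2\ge\mathbb Ey^2/9$.

Now $\tau_jG_j=\sum\tau_j^2\,\mathbb E\phi(\hat D_k/\tau_j)^2$. By Minkowski's inequality and (11),

$$\tfrac13\sqrt{Q_j}\le\sqrt{\tau_jG_j}+\tau_j\sqrt{I_j}+\sqrt{E_j}.$$

Squaring and using (10),

$$\sum_jQ_j/\tau_j\le27(3G+E). \tag{13}$$

*The increments cannot all be small.* Let $M^\circ$ be the mean at the start of block $j$. The function $|\Psi-M^\circ|$ has the same block Lipschitz bounds as $\Psi$. Its average over completions at that time is at least $\sigma_j$.

Apply the telescoping in (9) and the first bound in (11) to this scalar function. Its expected average changes over the remaining steps by at most $\delta_j=\sum_{i\ge j}\tau_i\sqrt{B_i/2}$. Hence

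$$\mathbb E|M_n-M^\circ|\ge\sigma_j-\delta_j.$$

Next take the Doob decomposition of $M_k$ with respect to the history. Its drift at step $k$ is $\mathbb E[b_kw_k\mid\text{past}]$. By (11), the drifts from block $j$ onward have total expected norm at most $\delta_j$. Also $\mathbb E|M_k-M_{k-1}|^2\le4\,\mathbb E|w_k|^2$, which bounds the martingale part. Therefore

$$\sigma_j\le2\delta_j+2\Big(\sum_{i\ge j}Q_i\Big)^{1/2}.$$

Cauchy–Schwarz and the geometric decay of $\tau_i$ give $\delta_j^2\le2\tau_j^{1/2}\sum_{i\ge j}\tau_i^{3/2}B_i$. Exchange the order of summation and use (10), (12) and (13):

$$\sum_j\frac{\sigma_j^2}{\tau_j}\le C\sum_j\Big(\tau_jB_j+\frac{Q_j}{\tau_j}\Big)\le C\Big(G+\frac TR\Big).$$

Finally, (9), (10) and (12) give

$$\mathbb Ef(\hat x)\ge G-\sqrt{GE}\ge\frac{G-E}{2}\ge\frac G4-\frac T{2R}.$$

The last two displays prove the lemma. ∎

### A.5 Bounds for common domains

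**Lemma 5.** *If $P:\mathcal X\to\mathcal X$ is measurable and $d(x,Px)\le r$ for all $x$, then*

$$V_N\le\mathbb E\sup_{P\mathcal X}f+r\sqrt N,\qquad W_{2^N}\le\mathbb E\sup_{P\mathcal X}f+r\sqrt{2N\log2}.$$

**Proof of Lemma 5.** Orthonormalize the features of the queried points in order. The corresponding coordinates of $g$ are conditionally standard Gaussian, so the posterior mean $\hat g$ satisfies $\mathbb E|\hat g|^2\le N$. Hence

$$\mathbb E[f(\hat x)-f(P\hat x)]=\mathbb E\langle\hat g,\Phi(\hat x)-\Phi(P\hat x)\rangle\le r\sqrt N.$$

The best point of a fixed design of size $2^N$ has entropy at most $N\log2$. The second bound therefore follows from Fact 2. ∎

**Proof of Theorem 2.** *Upper bounds.* Center the domain at the origin, and let $P$ project onto its first $N$ axes. By Fact 1, $\mathbb E\sup_{P\mathcal X}f$ is at most $\lambda\sum_{i\le N}a_i$ for a box and $\lambda\Gamma_N$ for an ellipsoid. Apply Lemma 5 with $r=\lambda(\sum_{i>N}a_i^2)^{1/2}$ for the box and $r=\lambda a_{N+1}\le\lambda\Gamma_N/\sqrt N$ for the ellipsoid. Fact 1 also gives $W\le\lambda\Gamma_m$.

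*Descent on an inscribed box.* Consider a box inside $\mathcal X$ with at most $n$ orthogonal edges, of lengths $\ell_i>0$. In its coordinates, let $\pi_i(z)$ be $\ell_i$ times the standard normal distribution function at $z_i$.

Take as blocks the nonempty sets $\{i:s_j/2<\ell_i\le s_j\}$, where the $s_j$ are decreasing powers of two. Set $\tau_j=\lambda s_j$. The lower bound in (1), applied to the coordinates of block $j$, gives $\sigma_j\ge s_j\sqrt{n_j}/12$. Lemma 4 with $R=\lceil C\lambda^2\rceil$ yields

$$\mathbb Ef(\hat x)\ge\frac c\lambda\sum_i\ell_i \tag{14}$$

from at most $C_0\lambda^2n$ evaluations, where $C_0$ is universal.

*Choosing the box.* We can arrange that $\sum_i\ell_i\ge\Gamma_n/2$. In an ellipsoid, take half-sides $a_i^2/\Gamma_n$ for $i\le n$. In a box, group the coordinates by their residue modulo $n$, and use the diagonal of each group as an edge. The $l$-th edge has squared length at least $a_l^2$. By monotonicity of the $a_i$, its squared length is also at least $n^{-1}\sum_{i>n}a_i^2$.

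*Choosing $n$.* In both cases, $\Gamma_N\le2\sqrt{N/n}\,\Gamma_n$ for $1\le n\le N$. Set $n=\lfloor N/(C_0\lambda^2)\rfloor$. If $n\ge1$, then (14) gives $\mathbb Ef(\hat x)\ge c\lambda^{-2}\Gamma_N$. If $n\ge m$, it gives $\mathbb Ef(\hat x)\ge c\Gamma_m/\lambda\ge c\lambda^{-2}W$.

If $n=0$, return the better of two points at Euclidean distance $D=\operatorname{diam}\mathcal X$. The value is at least $D/\sqrt{2\pi}$, while $\Gamma_N\le2\sqrt N D\le C\lambda D$. ∎

**Proof of Theorem 3.** Let $D>0$ be the Euclidean diameter and $w=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle$. Then $D\le\sqrt{2\pi}\,w$, and $W\le\lambda w$ by Fact 1. Define

$$\psi(t)=\max_{y\in\mathcal X}\ \mathbb E\max_{x\in\mathcal X}\Big[\langle Z,x\rangle-\frac{|x-y|^2}{2t}\Big].$$

It satisfies $w-D^2/(2t)\le\psi(t)\le tm/2$.

For an optimal $y$, the inner maximizer $\pi_t(Z)$ is the Euclidean projection of $y+tZ$ onto $\mathcal X$. It is $t$-Lipschitz. Let $v_t=\mathbb E|\pi_t-\mathbb E\pi_t|^2$. Using $y=\mathbb E\pi_t$ and $x=\pi_t$ as candidates in $\psi(t/2)$ gives

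$$\psi(t)-\psi(t/2)\le v_t/(2t).$$

We have $\psi(t)\ge3w/4$ at $t=4\pi w$, and $\psi(t)\le w/4$ for $t\le w/(2m)$. Repeated halving therefore finds a $t$ with $v_t/t\ge cw/\log(2m)$.

If $v_t<2t^2$, then $v_t/t\le\sqrt{2v_t}\le D$. Comparing two points at distance $D$ then proves the claim.

Otherwise run Algorithm 2 with the map $\pi_t$, a single block, and $\tau_1=\lambda t$. By Fact 3, $|\pi_t(Z)-\pi_t(Z')|$ has variance at most $2t^2$. Its second moment is $2v_t$, so $\sigma_1^2\ge v_t/4\ge t^2/2$. Lemma 4 with $R=\lceil C\lambda^2m\rceil$ gives

$$\mathbb Ef(\hat x)\ge\frac{c\,v_t}{\lambda t}\ge\frac{c\,W}{\lambda^2\log(2m)}.\qquad∎$$

### A.6 Limits of geometric search

**Proof of Proposition 4.** The bound $W_N\le V_N$ is immediate. For $M\ge2$, select $M$ points by repeatedly taking a point farthest, in $d$, from those already selected. If their covering radius is $r$, they are $r$-separated. Fact 1 gives $r\sqrt{\log M}\le CW_M$. Let $P$ map each point to a nearest selected point. Lemma 5 with $M=2^N$ gives $V_N\le CW_{2^N}$.

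Now let $\rho$ be an ultrametric. For each integer $k$ with $2^k<\operatorname{diam}\mathcal X$, attach independent standard Gaussians to the closed balls of radius $2^k$. Let $\xi_k(x)$ be the variable of the ball containing $x$, and put $f=\sum_k2^k\xi_k$. Then

$$d^2(x,y)=2\sum_{2^k<\rho(x,y)}4^k\in\big[\tfrac23\rho^2(x,y),\tfrac83\rho^2(x,y)\big].$$

A multiple of $f$ thus satisfies (1) with $\lambda=2$.

Give the policy every $\xi_k(x)$ at each queried point $x$. It sees at most $N$ variables at each level, and unseen variables remain centered. Hence $|\mathbb E\xi_k(y)|\le\sqrt{2\log(N+1)}$ for any point $y$ chosen from the data.

Take $P$ as above with $M=N$. The points $\hat x$ and $P\hat x$ share all variables with $2^k\ge2r$. Therefore

$$\mathbb Ef(\hat x)\le W_N+Cr\sqrt{\log N}\le CW_N.\qquad∎$$

**Proof of Proposition 5.** By the Gilbert–Varshamov bound, there is a set $S\subset\{0,1\}^m$ with $|S|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. Put $r=\sqrt m/4$ and

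$$f(x)=\langle Z,x\rangle+\sqrt{\lambda^2-1}\,\sum_{y\in S}\xi_y\,(r-|x-y|)_+,$$

where all coefficients are independent standard Gaussians. The bumps are positive on disjoint balls, so the vector of their values is a 1-Lipschitz function of $x$. Thus (1) holds.

Fact 1 applied to $S$ gives $W\ge c\lambda m$. Even if $Z$ is disclosed, each evaluation reveals at most one $\xi_y$. Hence

$$V_N\le m+\lambda r\sqrt{2\log(N+1)}\le Cm$$

for $2\le N\le e^{m/\lambda^2}$. ∎
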